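# Perfect Slice Sampling by Ordinary Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perfect slice sampler of Mira, Møller and Roberts rests on a theorem: for a finite reference measure and slices of positive measure, a certain adaptive update is monotone and reproduces the simple slice sampler. We prove this theorem by identifying the update with ordinary rejection sampling from a single iid sequence, so that the only calculation needed is a geometric series. For bounded densities, termination and exactness of coupling from the past follow in a few lines.

*Keywords:* Coupling from the past (CFTP); Perfect simulation; Records; Rejection sampling; Slice sampler; Stochastic recursive sequence.

## 1 Introduction

This note uses two elementary notions, rejection sampling and records, to simplify the proof of the main theorem on perfect slice sampling.

Slice sampling belongs to the auxiliary variable methods that grew out of the work of Swendsen and Wang [14]; see [3]. Roberts and Rosenthal [13] showed that the simple slice sampler is stochastically monotone when states are ranked by their density. To exploit this in the coupling from the past (CFTP) algorithm of Propp and Wilson [12], one needs a random map that moves all states at once and preserves their ranking. Mira, Møller and Roberts [11, Theorem 1] provided such a map. They draw points from successively smaller level sets, each determined by the previous point, and send every state to the first point that lands in its slice.

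Monotonicity of this map is immediate. The substance of the theorem is that the search stops and that its result is uniform on the slice. In [11], stopping is obtained from a bound on conditional probabilities along a filtration. Uniformity is obtained by appeal to the validity of adaptive rejection sampling, which is not proved there. The survey of Craiu and Meng [6] refers to the same argument, and we know of no other. Some care is warranted, since Hörmann and Leydold [8] found that two later shortcuts to the algorithm are incorrect.

We replace both steps by one observation. Generate all the points by ordinary rejection from one iid sequence. The points retained are then the records of that sequence, and *the first term of a sequence to reach a given level is always a record*. So the adaptive search returns the first term of the iid sequence that lies in the slice, which exists and is uniform there.

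The ingredients are old. Rejection sampling is due to von Neumann [15], and the Markov description of the records of an iid sequence is classical [2, 5]. Coupling many distributions by letting each take the first acceptable term of a common random list is the device of Broder [4] and of Kleinberg and Tardos [9]; see also [1]. A common iid sequence even appears in [11, Section 5.2], where it links the lowest chain to a bounding process before the adaptive construction takes over. Our contribution is to recognise that the adaptive construction is itself this coupling, and to base the proof on that fact.

Sections 2 and 3 fix the notation and recall rejection sampling. The theorem is stated and proved in Section 4. Section 5 applies it to CFTP for bounded densities, Section 6 gives two further uses of the argument, and Section 7 concludes.

## 2 Slice Sampler

Let $\mu$ be a finite measure on a measurable space $\mathcal X$, scaled so that $\mu(\mathcal X)=1$. Let $\pi:\mathcal X\to[0,\infty)$ be measurable with $0<\int\pi\,d\mu<\infty$, and let $\nu_\pi$ be the probability measure with density proportional to $\pi$. We call $\pi(x)$ the *height* of $x$, and write $x\prec x'$ when $\pi(x)\le\pi(x')$. If $\mu(A)>0$, then $U[A]$ denotes the normalised restriction of $\mu$ to $A$. Put

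$$A(u)=\{x:\pi(x)>u\},\qquad S(u)=\{x:\pi(x)\ge u\},\qquad M=\sup_{\mathcal X}\pi\le\infty .$$

From a state $x$, the simple slice sampler draws $u$ uniformly from $(0,\pi(x))$ and then draws the next state from $U[A(u)]$. For this to make sense at every state of positive height, we need

$$\mu(A(u))>0\quad\text{for all }u<M, \tag{1}$$

which we assume throughout. Finiteness of $\mu$ and positive measure of the slices are also assumed for Theorem 1 of [11]. The further assumption made there, that $M<\infty$, will be used only in Section 5.

The sets $A(u)$ and $S(u)$ differ by a null set for all but countably many $u$. Hence, when $\pi(x)>0$, the transition kernel is

$$K(x,\cdot)=\int_0^1U[S(e\,\pi(x))]\,de . \tag{2}$$

When $\pi(x)=0$ we take (2) as the definition. The next state is then drawn from $U[\mathcal X]$, as it is for the minimal state in [11].

## 3 Rejection Sampling

Call an infinite sequence of independent $U[\mathcal X]$ variables a *stream*. We need only the following familiar fact [15].

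**Lemma 1.** *Let $\mathbf V=(V_1,V_2,\dots)$ be a stream and let $\mu(A)>0$. Almost surely there is a first term $V_N$ in $A$. It has law $U[A]$, and the unread part $\mathbf V'=(V_{N+1},V_{N+2},\dots)$ is a stream independent of $V_N$.*

*Proof.* For measurable $B\subseteq A$ and any measurable set $C$ of sequences,

$$P(N<\infty,\ V_N\in B,\ \mathbf V'\in C)=\sum_{n\ge1}(1-\mu(A))^{n-1}\mu(B)\,P(\mathbf V\in C)=\frac{\mu(B)}{\mu(A)}\,P(\mathbf V\in C).\qquad\square$$

## 4 The Monotone Update

The stochastic recursive sequence of [11] is driven by innovations $\gamma=(\epsilon,\mathbf W)$. Here $\epsilon$ is uniform on $(0,1)$ and, independently of it, $\mathbf W=(W_1,W_2,\dots)$ is generated by

$$W_1\sim U[\mathcal X],\qquad W_{j+1}\mid W_1,\dots,W_j\ \sim\ U[A(\pi(W_j))]. \tag{3}$$

If some $W_j$ has height $M$, as happens on a finite state space, there is no higher point to draw and we end the sequence at $W_j$. Otherwise the next draw is defined, by (1). The update is

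$$f(x,\gamma)=W_{\sigma(x)},\qquad \sigma(x)=\inf\{j\ge1:\pi(W_j)\ge\epsilon\,\pi(x)\}. \tag{4}$$

**Theorem 1** (Mira, Møller and Roberts [11]). *Suppose that $\mu$ is finite and (1) holds. Almost surely, $\sigma(x)$ is finite for all $x$, and $f(x,\gamma)\prec f(x',\gamma)$ whenever $x\prec x'$. For each $x$, the law of $f(x,\gamma)$ is $K(x,\cdot)$. Consequently, with iid innovations, $X_{t+1}=f(X_t,\gamma_t)$ is a simple slice sampler and is stochastically monotone.*

*Proof.* Only the law of $\gamma$ matters, so we may choose how to generate $\mathbf W$. Take a stream $\mathbf V$ independent of $\epsilon$. Let $W_1,W_2,\dots$ be its *records*, the terms strictly higher than all their predecessors. Thus $W_1=V_1$, and $W_{j+1}$ is the first term after $W_j$ that lies in $A(\pi(W_j))$. By Lemma 1 and induction on $j$, the terms after $W_j$ form a stream given $W_1,\dots,W_j$, and (3) holds.

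The first term of $\mathbf V$ with height at least $u$ is a record, because its predecessors all have height less than $u$. Therefore

$$f(x,\gamma)=\text{the first term of }\mathbf V\text{ in }S(\epsilon\,\pi(x)). \tag{5}$$

Almost surely this term exists for every $x$, since $\epsilon\,\pi(x)<M$ and, by (1), $\mathbf V$ visits $A(r)$ for every rational $r<M$. Given $\epsilon$, its law is $U[S(\epsilon\,\pi(x))]$ by Lemma 1, which yields (2).

If $x\prec x'$, the term selected for $x'$ comes no earlier than the term selected for $x$ and, being a record, is at least as high. In particular $P(f(x,\gamma)\prec z)\ge P(f(x',\gamma)\prec z)$ for every $z$, which is stochastic monotonicity. $\square$

## 5 Perfect Simulation

For completeness we check that CFTP based on (4) terminates and is exact when $M<\infty$. The exactness argument is that of Propp and Wilson [12].

The update depends on $x$ only through its height. If $\mathcal X$ lacks a lowest state $x_{min}$ or a highest state $x_{max}$, we adjoin one of height $0$ or $M$ respectively, to serve only as a starting point. Since $\epsilon M<M$, the proof of Theorem 1 covers these states too.

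Fix iid innovations $\gamma_t=(\epsilon_t,\mathbf W_t)$ for $t<0$. Let $X_0^{(x,n)}$ be the state at time $0$ of the chain started from $x$ at time $-n$, and put

$$T=\inf\{n\ge1:X_0^{(x_{min},n)}=X_0^{(x_{max},n)}\}.$$

**Corollary 1.** *Suppose that $\mu(\mathcal X)=1$, that (1) holds and that $M<\infty$. Let $p=M^{-1}\int\pi\,d\mu$. Then $P(T>n)\le(1-p)^n$. Almost surely $X_0^{(x,n)}$ takes one value $Y$ for all $x$ and all $n\ge T$, and $Y$ has law $\nu_\pi$.*

*Proof.* If $\pi(W_{t,1})\ge\epsilon_tM$, the update at time $t$ sends every state to $W_{t,1}$. These events are independent and each has probability $p>0$, which gives the bound.

By monotonicity, the states $X_0^{(x,T)}$ all have the same height. They are terms of $\mathbf W_{-1}$, whose heights increase strictly, so they are all the same state $Y$. A chain started before time $-T$ occupies some state at time $-T$, and so it also ends at $Y$.

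The law $\nu_\pi$ is invariant for $K$, since by Fubini's theorem

$$\int\pi(x)K(x,B)\,\mu(dx)=\int\!\!\int_0^{\pi(x)}\frac{\mu(B\cap A(u))}{\mu(A(u))}\,du\,\mu(dx)=\int_0^M\mu(B\cap A(u))\,du=\int_B\pi\,d\mu .$$

Take $\xi\sim\nu_\pi$ independent of the innovations. Then $X_0^{(\xi,n)}$ has law $\nu_\pi$ and equals $Y$ when $T\le n$. Thus $|P(Y\in B)-\nu_\pi(B)|\le(1-p)^n$ for every $n$. $\square$

The bound on $T$ also recovers the uniform ergodicity of the sampler in this setting, which is due to Mira and Tierney [10].

## 6 Extensions

### 6.1 The length of an update

The stream is a device for the proof. When level sets can be sampled directly, (3) skips all the terms that are not records, and (5) shows how much is saved.

Condition on $\epsilon$, and put $S=S(\epsilon\,\pi(x))$ and $q=\mu(S)$. Then $\sigma(x)-1$ counts the records before the first visit of $\mathbf V$ to $S$. The term $V_k$ is such a record exactly when $V_1,\dots,V_k$ all miss $S$ and $V_k$ is strictly the highest of them. By symmetry this has probability at most $(1-q)^k/k$. Hence

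$$E[\sigma(x)\mid\epsilon]\le1+\sum_{k\ge1}\frac{(1-q)^k}{k}=1+\log\frac1q ,$$

whereas reading the stream takes $1/q$ terms on average. When $\pi(V_1)$ has a continuous distribution, it is known that $\sigma(x)-1$ is conditionally Poisson with mean $\log(1/q)$; see [7], and [16] for the discontinuous case.

### 6.2 Starting from a slice

In [11, Section 5.2] the measure $\mu$ may be infinite. There $W_1$ is drawn from the slice of a state $x_-$, and only states $x\succ x_-$ are updated.

Suppose that (1) holds and $\pi(x_-)>0$. Given $\epsilon$, the set $D=S(\epsilon\,\pi(x_-))$ has positive measure, and its measure is finite because $\pi$ is integrable. It contains $A(\pi(w))$ for every $w\in D$, and $S(\epsilon\,\pi(x))$ for every $x\succ x_-$. We may therefore repeat the proof of Theorem 1 conditionally on $\epsilon$, with a stream of $U[D]$ variables. The update with $W_1\sim U[D]$ is thus monotone on $\{x:x\succ x_-\}$ and has law $K(x,\cdot)$ at each such $x$. This concerns a single update; we do not construct the bounding process that supplies $x_-$.

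## 7 Conclusion and discussion

Theorem 1 has been proved for the original update of [11], on an arbitrary space of finite measure satisfying (1). Ties, atoms and the absence of extreme states need no separate argument. The proof in [11] is also brief on the page, but it leaves the reader to justify rejection sampling with proposals that depend on earlier rejections, and it treats termination separately. Identity (5) removes both tasks: on every realisation, and for all states at once, the adaptive search and plain rejection return the same point.

The argument relies on the slices being nested. It does not apply to the product and single-component slice samplers of [11, Section 6], whose slices need not be.
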